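# Device-to-Device Secure Coded Caching with Few Helpers per Request

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) secure coded caching, $K$ users serve each other's requests from a library of $N$ files, and no user may learn anything about a file it did not request. Known schemes with small caches make each user collect signals from many devices. This paper asks how large the caches must be when each user decodes from at most $h$ other devices, chosen once the demands are known, while secrecy is still required against all transmissions. For $N\ge K\ge 2$, large files and one round of delivery, the smallest feasible cache size is shown to be $N/K+N^{1/(2h+1)}$ files, within a constant factor for $h=1$ and within a factor $O(\log N)$ for every $h$. Earlier schemes with $h$ helpers store at least $N/h$ files. The schemes combine coded key predistribution, secure coded multicasting and concentrator graphs. The lower bound holds for nonlinear schemes and at any delivery rate. In particular, for $N=K$ and fixed $h$, secrecy and the limit on helpers each cost only constant memory, but together they require memory polynomial in $N$.

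**Index Terms.** Device-to-device communications, coded caching, secure caching, secure delivery, locality, key predistribution.

## I. Introduction

Caching moves traffic away from busy hours, and D2D communication moves it away from the infrastructure. Maddah-Ali and Niesen [1] showed that caches also create opportunities for coded multicasting. Reference [2] carried this idea to networks in which the server fills the caches and then leaves delivery to the users.

Two kinds of confidentiality have been studied for such systems. *Secure delivery* hides the library from an outsider who hears the transmissions [3], [4]. *Secure caching* hides from each user the files it did not request [5], [6]. Zewail and Yener [7] imposed secure caching on a D2D network with $N$ files and $K$ users, and showed that caches of $N/(K-1)+2$ files suffice. At this memory, each of their users needs a signal from every other user. Without secrecy, one transmitter per request is enough at memory $\lceil N/K\rceil$, since each file can be kept whole on one device.

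This contrast raises the question studied here: *how many devices does it take to serve one request securely?* We call the devices whose signals a user decodes its *helpers*. Their number is the number of links that the user must establish, and the number of devices whose absence can make its request fail.

The closest results fix the helpers in advance. The grouping scheme of [7], with groups of $h+1$ users, has $h$ helpers and memory $N/h+O(1)$. Fang, Liu and Kang [8] place the users on a cycle with $h$ neighbors each. For $N\ge K$, they obtain order-optimal rates from memory $N/h+2$ upward. With fixed helpers the memory cannot fall below $N/(h+1)$, because $h+1$ caches must determine the library. Local access in secure storage [9] and networks with limited key storage [10] have also been studied, in different models.

In this paper, the helpers may depend on the demands. For $N\ge K\ge2$ and large files, we show that the minimum memory is
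$$\frac NK+N^{1/(2h+1)},$$
within a constant factor for $h=1$ and within a factor $O(\log N)$ for all $h$. The exponent has a simple interpretation. With coded keys, a cache of size $M$ supports a secure link to any one of about $M^2$ devices, even when all users are active together. A chain of $h$ helpers thus reaches about $M^{2h}$ devices, each holding $M$ files. The lower bound shows that no other method improves this exponent.

Several ingredients are borrowed. The schemes use the keys of Blom [11] and Blundo et al. [12], and trees of concentrators from switching theory [13], [14]. They also run the multicast scheme of [5] at individual senders, as is done in [8]. The converse uses random sampling in the spirit of Katz and Trevisan [15], the conditional mutual information bound on secret keys [16], and the decomposition of set families into spread parts [17], [18].

Section II gives the model. Sections III and IV present the schemes for one helper and for several helpers. Section V derives the lower bound, Section VI gives numerical values, and Section VII concludes. We write $[L]=\{1,\dots,L\}$, and logarithms are to base 2.

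## II. System Model

We use the model of [7] with one added constraint on decoding. A server has independent uniform files $\mathbf W=(W_1,\dots,W_N)$ of $F$ bits each, and there are $K$ users. Throughout, $N\ge K\ge2$.

### A. Cache Placement Phase

**Definition 1.** (Cache Placement) Before the demands are known, the server computes caches $Z_1,\dots,Z_K$ from $\mathbf W$ and its private randomness, subject to $H(Z_k)\le MF$.

### B. Delivery Phase

A demand vector $\mathbf d\in[N]^K$ is announced. The server takes no further part.

**Definition 2.** (Delivery with $h$ Helpers) Each user $j$ broadcasts a signal $X_{j,\mathbf d}$ that is a function of $Z_j$ and $\mathbf d$. For every $k$ and $\mathbf d$, the scheme specifies a set $\mathcal H_k(\mathbf d)\subseteq[K]\setminus\{k\}$ of at most $h$ helpers. User $k$ computes its estimate $\hat W_{d_k}$ from $\mathbf d$, $Z_k$ and $(X_{j,\mathbf d})_{j\in\mathcal H_k(\mathbf d)}$.

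As in [7], delivery takes one round, so there is no relaying. We write $\mathbf X_{\mathbf d}$ for all $K$ signals. The sum rate $R_T$ is their worst-case total length divided by $F$.

### C. System Requirements

**Definition 3.** (Feasibility) A memory $M$ is feasible with $h$ helpers if, for all $\epsilon,\delta>0$, there are schemes with arbitrarily large $F$ that satisfy, for all $\mathbf d$ and $k$,
$$\Pr(\hat W_{d_k}\ne W_{d_k})\le\epsilon,\tag{1}$$
$$I(\mathbf W_{-d_k};\mathbf X_{\mathbf d},Z_k)\le\delta.\tag{2}$$
Here $\mathbf W_{-n}$ is the library without $W_n$. The infimum of the feasible memories is denoted by $M_h^*$.

The secure caching constraint (2) involves every signal, since a curious user can listen to devices other than its helpers. Secure delivery is the requirement
$$I(\mathbf W;\mathbf X_{\mathbf d})\le\delta\quad\text{for all }\mathbf d.\tag{3}$$
Our schemes satisfy (1)–(3) with $\epsilon=\delta=0$.

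## III. Scheme with One Helper

We work over a sufficiently large field $\mathbb F$ of characteristic two. A *packet* is a vector over $\mathbb F$ of $F$ bits, and $F$ is a multiple of an integer that depends on $N$, $K$ and $h$. Both schemes use two tools.

The first is a *mask of order $D$*. This is a polynomial $u$ with $D$ coefficients, each an independent uniform packet. With distinct points $\omega_1,\dots,\omega_N\in\mathbb F$, it defines the masked files
$$E_n=W_n+u(\omega_n),\qquad n\in[N].\tag{4}$$
Any $D$ or fewer masked files are jointly uniform and independent of $\mathbf W$.

The second tool moves packets privately over the broadcast medium.

**Definition 4.** An *$(a,b)$ switch* has finitely many senders, each with at most $a$ input packets, and at most $ab$ receivers. Each party is given keys that are independent of the inputs. Afterwards, each receiver publicly selects at most one input of one sender. Each sender then broadcasts a function of its inputs and keys.

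Any number of receivers may select the same sender or the same input.

**Lemma 1.** *For all positive integers $a,b$, there is an $(a,b)$ switch with the following properties.*

- *(P1) A sender stores at most $4a+5$ packets of keys, and a receiver at most $4b+1$. The total transmission is at most two packets per selection.*
- *(P2) A selected packet equals $\varphi(\text{signal of its sender})+\varphi'(\text{keys of the receiver})$, where the linear maps $\varphi,\varphi'$ are determined by the receiver and the selections.*
- *(P3) For fixed selections, the law of all signals does not depend on the inputs. The joint law of all signals and one party's keys depends on the inputs only through that party's own inputs, if it is a sender, or its selected packet, if it is a receiver.*

*Proof.* See Appendix A. ∎

### A. Cache Placement Phase

Let
$$g=\min\{\lfloor K/2\rfloor,\lfloor N^{2/3}\rfloor\},\qquad a=\lceil N/g\rceil.$$
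Divide the users as evenly as possible into $2\lfloor K/(2g)\rfloor$ groups. Each group has between $g$ and $2g$ members. Arrange the groups in pairs, and let the two groups of a pair serve each other. Each direction of each pair is a *subsystem* with its own independent randomness.

Consider the subsystem in which group $\mathcal B$ serves group $\mathcal A$. The server gives a mask $u$ of order $a$ to every member of $\mathcal A$. It distributes the $N$ masked files among the members of $\mathcal B$, at most $a$ to each. It also places the keys of an $(a,b)$ switch with senders $\mathcal B$ and receivers $\mathcal A$, where $b=\lceil|\mathcal A|/a\rceil$.

### B. Coded Delivery Phase

The inputs of a sender are its masked files. User $k\in\mathcal A$ selects $E_{d_k}$. By (P2), it recovers this packet from the signal of one device. It then subtracts $u(\omega_{d_k})$.

### C. Secrecy Analysis

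The *view* of a user in a subsystem consists of what it stores for that subsystem and all the signals of that subsystem. Fix $\mathbf d$ and apply (P3).

For $k\in\mathcal A$, the law of the view given $(\mathbf W,u)$ depends only on $(u,E_{d_k})$. Its law given $\mathbf W$ therefore depends only on $W_{d_k}$. For a member of $\mathcal B$, the law given $(\mathbf W,u)$ depends only on at most $a$ masked files, so the view is independent of $\mathbf W$. Everyone else sees only the signals, which are independent of $\mathbf W$.

The subsystems are conditionally independent given $\mathbf W$. Hence (2) and (3) hold with $\delta=0$.

### D. Memory and Rate Calculation

A user stores a mask, at most $a$ masked files, one set of sender keys and one set of receiver keys. The total is at most
$$2a+(4a+5)+(4b+1)=6a+4b+6\tag{5}$$
packets. We have $a\le 3N/K+2N^{1/3}+1$ and $b\le 2g^2/N+1\le2N^{1/3}+1$. There are $K$ selections in all. This proves the following theorem.

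**Theorem 1.** *For $N\ge K\ge2$,*
$$M_1^*\le18\frac NK+20N^{1/3}+16.$$
*This memory is achieved with zero error, perfect secure caching, perfect secure delivery and $R_T\le2K$.*

### E. An Illustrative Example

Let $N=K=1000$. There are ten groups of 100 users, and $a=b=10$. A user stores 10 mask coefficients, 10 masked files, at most 45 packets of sender keys and at most 41 packets of receiver keys. Thus $M\le106$.

A switch has $10^4$ sender–receiver pairs, but the construction in Appendix A derives all their pairwise keys from 231 independent packets. This is possible because at most 100 of the keys are ever used. A sender with more than ten requests uses coded multicasting instead. If all 100 receivers want the same file, for example, its holder sends 20 packets.

## IV. Scheme with Several Helpers

We now connect $h$ layers of switches. The following standard fact about concentrators [13] lets us route every demand vector without conflicts.

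**Lemma 2.** *For $n\ge m\ge1$, there is a bipartite graph with $n$ left vertices, $2m$ right vertices and left degrees at most $\lceil\log(n/m)\rceil+5$, in which every set of at most $m$ left vertices can be matched into the right side.*

*Proof.* See Appendix B. ∎

Assume for now that $K\ge3$ and $2\le h\le\log N$. Put
$$\kappa=\lfloor K/3\rfloor,\quad a=\max\{8,\lceil N^{1/(2h+1)}\rceil\},\quad q=a^2,\quad a'=\max\{a,\lceil N/\kappa\rceil\}.$$
Divide the users into three classes of size $\kappa$ or $\kappa+1$. Each class is served by the other two, in a subsystem with independent randomness. We describe the subsystem that serves a class $\mathcal A$, noting that $|\mathcal A|\le2\kappa$. Choose $\kappa$ users from each of the other classes, and call these sets of *hosts* $\mathcal B_0$ and $\mathcal B_1$.

### A. Cache Placement Phase

*1) Groups and nodes.* Order the users of $\mathcal A$. For $0\le i\le h$, cut them into consecutive *level-$i$ groups* of $q^i$ users, the last possibly smaller. There are $G_i=\lceil|\mathcal A|/q^i\rceil$ such groups, each with at most $m_i=\min\{q^i,|\mathcal A|\}$ users. For $i\ge1$, a level-$i$ group is the union of at most $q$ level-$(i-1)$ groups, called its children.

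Give each level-$i$ group $n_i$ numbered *nodes*, where
$$n_0=1,\qquad n_i=2m_i\ \ (0<i<h),\qquad n_h=N.$$
The level-0 nodes are the users of $\mathcal A$. Nodes at levels $0<i<h$ are *intermediate*, and for these levels
$$G_in_i\le4|\mathcal A|\le8\kappa,\qquad G_i\le\kappa.\tag{6}$$

Each intermediate node $\nu$ has an independent uniform packet $\lambda_\nu$ as its *label*. Node $n$ of a level-$h$ group has the label $E_n$ from (4). The users of $\mathcal A$ store the mask, whose order $D$ is specified below.

*2) Switches.* For $i\in[h]$, fix a bipartite graph $\Gamma_i$ from $[n_i]$ to $[n_{i-1}]$. The graph $\Gamma_1$ is complete. For $i\ge2$, take the graph of Lemma 2 with $(n,m)=(n_i,m_{i-1})$. The maximum left degrees $\Delta_i$ satisfy $\Delta_i=O(\log a)$ for $i<h$, and $\Delta_h=O(\log N)$.

There is one *level-$i$ switch* for each level-$i$ group and each $y\in[n_{i-1}]$. Its inputs are the labels of that group's nodes adjacent to $y$ in $\Gamma_i$. Its receivers are the nodes numbered $y$ in the children of the group, so there are at most $a^2$ of them.

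*3) Hosting the intermediate nodes.* For $0<i<h$, list the level-$i$ nodes so that the receivers of each switch are consecutive. Assign them cyclically to the hosts in $\mathcal B_{i\bmod2}$. By (6), each host gets at most eight nodes of this level, and the receivers of one switch have different hosts. A host stores the labels of its nodes.

A level-$i$ switch with $i<h$ is implemented as an $(a,a)$ switch. Its senders are the hosts of its input nodes, and each has at most $8\le a$ inputs.

*4) Hosting the masked files.* Cut the inputs of each level-$h$ switch into the fewest possible *bundles* of at most $a'$ packets. A switch has at most $\lceil N/a'\rceil\le\kappa$ bundles. List the bundles switch by switch, and assign them cyclically to $\mathcal B_{h\bmod2}$. The bundles of one switch are then stored by different hosts, which act as the senders of an $(a',a)$ switch.

The level-$h$ switches number $G_hn_{h-1}\le8\kappa$, and they have at most $G_hN\Delta_h$ inputs in total. A host therefore stores at most
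$$\beta=\left\lceil\frac{G_hN\Delta_h}{\kappa a'}\right\rceil+8$$
bundles. We set $D=\beta a'+8h$.

Finally, the server draws independent keys for all switches and gives each device the keys of its roles. The senders and receivers of a switch belong to different classes. Thus *each device has at most one role in each switch*.

### B. Coded Delivery Phase

We choose nodes from level $h$ downward, so that in every group the distinct requested files are *carried* by distinct nodes. At level $h$, file $n$ is carried by node $n$.

Suppose that the choice has been made for a level-$i$ group. One of its children requests at most $m_{i-1}$ distinct files. Match the nodes carrying these files into $[n_{i-1}]$ along $\Gamma_i$, and let the matched nodes of the child carry the same files. This is done separately for each child.

Each carrying node $\nu$ below level $h$ is now matched to a node $\nu^+$ one level higher. It selects $\lambda_{\nu^+}$ in the switch of which it is a receiver. The other nodes select nothing.

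All senders broadcast their switch signals. In addition, the host of each carrying intermediate node $\nu$ broadcasts
$$T_\nu=\varphi'(\text{receiver keys of }\nu)-\lambda_\nu.$$
Every signal is a function of one cache and $\mathbf d$, as Definition 2 requires. By (P2),
$$T_\nu+\varphi(\text{switch signal of the sender selected by }\nu)=\lambda_{\nu^+}-\lambda_\nu.\tag{7}$$

For user $k\in\mathcal A$, put $\nu_0=k$ and $\nu_i=\nu_{i-1}^+$. Let $j_i$ be the sender selected by $\nu_{i-1}$, which for $i<h$ is the host of $\nu_i$. The user recovers $\lambda_{\nu_1}$ from $j_1$. By (7), it recovers $\lambda_{\nu_{i+1}}-\lambda_{\nu_i}$ from $j_i$ and $j_{i+1}$. These packets sum to $\lambda_{\nu_h}=E_{d_k}$, from which it removes the mask. Only the helpers $j_1,\dots,j_h$ are used.

### C. Secrecy Analysis

Fix $\mathbf d$ and consider the view of a user $j$ in this subsystem. By (7), we may replace each $T_\nu$ in the view by the difference $\lambda_{\nu^+}-\lambda_\nu$.

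Condition on $\mathbf W$, $u$ and all labels. The switches have independent keys, and $j$ has at most one role in each. By (P3), the conditional law of its view depends only on the differences, on the labels that it stores or selects, and on $u$ if $j\in\mathcal A$.

Define $\xi_\nu=\lambda_\nu-E_n$ for an intermediate node carrying file $n$. Put $\xi_\nu=\lambda_\nu$ for the other intermediate nodes, and $\xi_\nu=0$ at level $h$. The collection $\xi$ is independent of $(\mathbf W,u)$, and the differences equal $\xi_{\nu^+}-\xi_\nu$.

If $j$ is a host, the labels that it stores or selects are functions of $\xi$ and at most $\beta a'+8h=D$ masked files. Its view is therefore independent of $\mathbf W$. The same holds for an observer with no role. If $j\in\mathcal A$, its selected label is a function of $\xi$ and $E_{d_j}$, so the law of its view given $\mathbf W$ depends only on $W_{d_j}$.

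The three subsystems are conditionally independent given $\mathbf W$. Hence (2) and (3) hold with $\delta=0$.

### D. Memory and Rate Calculation

All constants in this subsection are absolute. An intermediate node at level $i$ costs its host at most $1+(4a+1)+\Delta_i(4a+5)$ packets. Since $a\le8N^{1/(2h+1)}$ and $h\le\log N$, we have $h\log a\le4\log N$. The intermediate nodes thus cost $O(a\log N)$ packets per host.

The bundles, their keys and the mask cost $O(\beta a'+h)$ packets per user. From $G_h/\kappa\le1/\kappa+2/q^h$ and $N/q^h\le a$, we get
$$\beta a'\le\Delta_h\left(\frac N\kappa+2a\right)+9a'=O\!\left(\Big(\frac NK+a\Big)\log N\right).$$
A user in $\mathcal A$ also stores $4a+1$ packets of receiver keys.

Each level has at most $|\mathcal A|$ carrying nodes. The switches therefore send at most $2h|\mathcal A|$ packets, and there are at most $(h-1)|\mathcal A|$ signals $T_\nu$.

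It remains to cover the excluded parameters. If $K=2$ or $N\le3$, Theorem 1 gives memory $O(N/K)$. Otherwise, if $h>\log N$, we use $h_0=\lfloor\log N\rfloor$ helpers, for which $N^{1/(2h_0+1)}\le2$. We have proved the following theorem.

**Theorem 2.** *There is an absolute constant $c$ such that, for $N\ge K\ge2$ and $h\ge2$,*
$$M_h^*\le c\left(\frac NK+N^{1/(2h+1)}\right)\log N.$$
*This memory is achieved with zero error, perfect secure caching, perfect secure delivery and $R_T\le(3h-1)K$.*

## V. Lower Bound

The idea is to give an eavesdropper a random sample of the caches and files. When $M$ is small, the sample accounts for most of the dependence between a user and those helpers that vary with its request. The eavesdropper then learns more about the requested files than the size of the sample permits.

Let $M$ be feasible, and take a sequence of schemes with $\epsilon,\delta\to0$ and $F\to\infty$. All $o(F)$ terms below are uniform in the demands and the sample. Every file can be decoded from the $K$ caches together, so Fano's inequality gives
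$$M\ge N/K\ge1.\tag{8}$$

We begin with an elementary consequence of secure caching. If $d_1\ne d_2$, the chain rule, (2) and Fano's inequality give
$$\begin{aligned}I(\mathbf W;\mathbf X_{\mathbf d})&=I(\mathbf W_{-d_1};\mathbf X_{\mathbf d})+I(W_{d_1};\mathbf X_{\mathbf d}\mid\mathbf W_{-d_1})\\&\le\delta+I(\mathbf W_{-d_2};\mathbf X_{\mathbf d}\mid W_{d_2})\\&\le2\delta+H(W_{d_2}\mid\mathbf X_{\mathbf d},Z_2)=o(F).\end{aligned}\tag{9}$$

### A. The Random Sample

Let $\Omega$ be the disjoint union of the set of users and the set of files. Define
$$Y_j=Z_j,\quad p_j=\frac1{3M}\quad\text{for a user }j,\qquad\quad Y_n=W_n,\quad p_n=\frac13\quad\text{for a file }n.$$
Draw $\tau$ uniformly from $[1/2,1]$. Given $\tau$, form $\mathcal S\subseteq\Omega$ by including each $x$ independently with probability $\tau p_x$. Independently, draw $\mathbf d$ uniformly from the demand vectors with distinct entries. Entropies below are evaluated for fixed $\mathbf d$ and $\mathcal S$, and $\mathbb E$ averages over these choices.

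Suppose that $\mathcal S$ contains $s_1$ users and $s_2$ of the requested files. By (9), the signals and the sampled files leave entropy at least $(K-s_2)F-o(F)$ in the requested files. The sampled caches reduce this by at most $s_1MF$. Since $\mathbb E\tau=3/4$, we have $\mathbb Es_2=M\,\mathbb Es_1=K/4$. Subadditivity now gives
$$\sum_{k=1}^K\mathbb E\,H(W_{d_k}\mid\mathbf X_{\mathbf d},Y_{\mathcal S})\ge\frac K2F-o(F).\tag{10}$$

We bound the same quantity from above using the next lemma. It is related to the reduction of correlations by random conditioning [19], and it uses a second-moment estimate of the kind in [20].

**Lemma 3.** *Let $f:2^\Omega\to[0,f_{\max}]$ be nonincreasing under inclusion. Let $\mathcal P$ be a random subset of $\Omega$ of size at most $r$, independent of $(\tau,\mathcal S)$. Suppose that $2r\eta\le1$ and*
$$\Pr(\mathcal J\subseteq\mathcal P)\le\prod_{x\in\mathcal J}\eta p_x\quad\text{for all }\mathcal J\subseteq\Omega.\tag{11}$$
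*Then $\mathbb E[f(\mathcal S)-f(\mathcal S\cup\mathcal P)]\le(r+2)\eta f_{\max}$.*

*Proof.* See Appendix C. ∎

### B. Decomposing the Helper Sets

Set
$$\gamma=12(h+1)(h+3),\qquad\eta=\frac3{\gamma M},\qquad w(\mathcal J)=\prod_{x\in\mathcal J}\eta p_x.$$
A user thus has weight $1/(\gamma M^2)$, and a file has weight $1/(\gamma M)$. Suppose, for a contradiction, that
$$N\ge5\gamma^{h+1}M^{2h+1}.\tag{12}$$

Fix a user $k$. Let $\mathcal Q(\mathbf d)\subseteq\Omega$ consist of the helpers $\mathcal H_k(\mathbf d)$ and the file $d_k$. This set need not satisfy (11), since some helpers may be used very often. We separate them out as follows.

Let $\mathcal R$ initially contain all demand vectors with distinct entries. While $\Pr(\mathbf d\in\mathcal R)>1/5$, choose an inclusion-maximal set $\mathcal C\subseteq\Omega$ such that
$$\Pr(\mathcal C\subseteq\mathcal Q(\mathbf d)\mid\mathbf d\in\mathcal R)\ge w(\mathcal C).$$
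Such a set exists because the empty set satisfies the inequality. Remove from $\mathcal R$ the nonempty *part* $\mathcal D=\{\mathbf d\in\mathcal R:\mathcal C\subseteq\mathcal Q(\mathbf d)\}$, and call $\mathcal C$ its *core*. The process ends with a remainder of probability at most $1/5$. Each part has two properties.

First, *conditioned on $\mathbf d\in\mathcal D$, the set $\mathcal P=\mathcal Q(\mathbf d)\setminus\mathcal C$ satisfies (11).* It suffices to consider a nonempty $\mathcal J$ disjoint from $\mathcal C$. By maximality,
$$\Pr(\mathcal J\subseteq\mathcal P\mid\mathcal D)=\frac{\Pr(\mathcal C\cup\mathcal J\subseteq\mathcal Q\mid\mathcal R)}{\Pr(\mathcal C\subseteq\mathcal Q\mid\mathcal R)}<\frac{w(\mathcal C\cup\mathcal J)}{w(\mathcal C)}=w(\mathcal J).$$

Second, *the core contains no file.* Otherwise it would consist of one file $n$ and at most $h$ users. Then (12) would give $w(\mathcal C)\ge\gamma^{-h-1}M^{-2h-1}\ge5/N$, and so
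$$\frac1N=\Pr(d_k=n)\ge\Pr(\mathbf d\in\mathcal R)\,w(\mathcal C)>\frac1N,$$
which is impossible.

### C. Bounding the Remaining Entropy

Fix a part $\mathcal D$ with core $\mathcal C$. Let $V=(Z_j)_{j\in\mathcal C\cup\{k\}}$ and $f(\mathcal S)=H(V\mid Y_{\mathcal S})$. The function $f$ is nonincreasing and is at most $(h+1)MF$.

For $\mathbf d\in\mathcal D$, let $X'$ denote the signals of the users in $\mathcal P$. The pair $(V,X')$ determines the cache of user $k$ and the signals of all its helpers. Therefore, for every $\mathcal S$,
$$\begin{aligned}H(W_{d_k}\mid\mathbf X_{\mathbf d},Y_{\mathcal S})&\le H(W_{d_k}\mid X',Y_{\mathcal S})\\&\le I(W_{d_k};V\mid X',Y_{\mathcal S})+o(F)\\&\le I(W_{d_k},X';V\mid Y_{\mathcal S})+o(F)\\&\le I(Y_{\mathcal P};V\mid Y_{\mathcal S})+o(F)\\&=f(\mathcal S)-f(\mathcal S\cup\mathcal P)+o(F).\end{aligned}\tag{13}$$
The second step is Fano's inequality. The fourth holds because the file $d_k$ belongs to $\mathcal P$, so that $(W_{d_k},X')$ is a function of $Y_{\mathcal P}$.

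Apply Lemma 3 conditionally on $\mathbf d\in\mathcal D$, with $r=h+1$. The condition $2r\eta\le1$ follows from (8). The average of (13) over $\mathcal D$ and $\mathcal S$ is at most
$$(h+3)\,\eta\,(h+1)MF+o(F)=F/4+o(F).$$
On the remainder, the entropy is at most $F$. Hence, for every $k$,
$$\mathbb E\,H(W_{d_k}\mid\mathbf X_{\mathbf d},Y_{\mathcal S})\le\left(\frac14+\frac15\right)F+o(F).$$
This contradicts (10), so (12) is false.

Finally, $\gamma\le96h^2$ and $480h\le36(13.5)^h$ for $h\ge1$. These inequalities give $5\gamma^{h+1}\le(36h)^{2h+1}$. Together with (8), we obtain the following theorem.

**Theorem 3.** *For $N\ge K\ge2$ and $h\ge1$, with no restriction on the sum rate or on the form of the code,*
$$M_h^*\ge\max\left\{\frac NK,\ \frac{N^{1/(2h+1)}}{36h}\right\}.$$

The next theorem compares the upper and lower bounds.

**Theorem 4.** *Let $N\ge K\ge2$ and $\mu_h=N/K+N^{1/(2h+1)}$. Then*
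$$\frac1{37}\le\frac{M_1^*}{\mu_1}\le34,$$
*and, for every $h\ge2$, with the constant $c$ of Theorem 2,*
$$\frac1{37\min\{h,\log N\}}\le\frac{M_h^*}{\mu_h}\le c\log N.$$

*Proof.* The upper bounds follow from Theorems 1 and 2 and $N/K\ge1$. Theorem 3 gives $\mu_h\le(1+36h)M_h^*$. If $h>\log N$, then $N^{1/(2h+1)}\le2$, so $\mu_h\le3N/K\le3M_h^*$. ∎

**Remark 1.** Let $K=N$ and $M=N^\alpha$, where $0<\alpha<1$ is fixed and $1/\alpha$ is not an odd integer. By Theorem 4, for all sufficiently large $N$, the least number of helpers that makes secure caching feasible is exactly $\lceil(1-\alpha)/(2\alpha)\rceil$.

**Remark 2.** The converse uses secrecy only through (9), and both schemes satisfy (3). Theorem 4 therefore remains true if secure caching is replaced by secure delivery, the requirement of [4], or if both are imposed.

## VI. Numerical Results

Table I compares memories for one helper when $N=K=n^3$ with $n$ even. In this case $a=b=n$, and (5) gives $M\le10n+6$.

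**Table I.** Cache size in files for $h=1$ and $N=K$.

| $N$ | Lower bound for a fixed helper | Scheme of Section III | Lower bound of Theorem 3 (rounded down) |
|---|---|---|---|
| $10^3$ | $500$ | $106$ | $1$ |
| $10^6$ | $5\times10^5$ | $1006$ | $2.7$ |
| $10^9$ | $5\times10^8$ | $10006$ | $27.7$ |

Already at $N=1000$, the scheme uses less memory than any scheme with a fixed helper. The last two columns have the same order of growth. We have not tried to optimize the constants that separate them.

## VII. Conclusions

We have studied D2D secure coded caching in which each request is decoded from at most $h$ devices. For $N\ge K\ge2$, large files and one round of delivery, the minimum memory is $N/K+N^{1/(2h+1)}$, within a constant factor for one helper and a logarithmic factor in general. When $N=K$, constant memory is possible with unrestricted helpers [7], but not with any fixed number of them.

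Three questions remain open. We do not know whether the logarithmic factor is necessary for $h\ge2$. The converse does not cover $K>N$. Finally, we have bounded the sum rates of our schemes, but have not determined the optimal rate under the helper constraint.

## Appendix A: Proof of Lemma 1

Call a sender *light* if at most $a$ receivers select it, and *heavy* otherwise. There are at most $b-1$ heavy senders. We place two independent key systems, one for each case.

### 1) Light senders

Let $\mathbf G$ be a $(b+1)\times(2a+1)$ array of independent uniform packets. Sender $j$ has a public vector $x_j\in\mathbb F^{b+1}$ and stores the $2a+1$ packets $x_j^{\mathsf T}\mathbf G$. Receiver $k$ has a public vector $y_k\in\mathbb F^{2a+1}$ and stores the $b+1$ packets $\mathbf Gy_k$. If $k$ selects an input $v$ of a light sender $j$, then $j$ broadcasts
$$v+x_j^{\mathsf T}\mathbf Gy_k.$$
The receiver can compute the pad and subtract it.

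We claim that the public vectors can be chosen to have the following property. For every selection pattern and every party, the linear forms in $\mathbf G$ stored by that party, together with the pads in use that do not involve it, are linearly independent. We include an outsider, who stores nothing, among the parties.

First fix a pattern and a party. Place the light senders one at a time into $b$ bins, always using a bin with the fewest selections. Before each placement, that bin has at most $ab/b=a$ selections. Thus every bin ends with at most $2a$ selections.

Write $e_i$ for the unit vectors, and set $x_j=e_i$ for the senders in bin $i$. Give the receivers served by one bin distinct vectors among $e_1,\dots,e_{2a}$. The pads are now distinct entries of $\mathbf G$ outside its last row and last column. If the party is a sender, change its vector to $e_{b+1}$. If it is a receiver, change its vector to $e_{2a+1}$. It then stores the last row or the last column, and the required forms are independent.

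Consequently, a suitable minor of the coefficient matrix of these forms is a nonzero polynomial over $\mathbb F_2$ in the entries of the public vectors. There are finitely many patterns and parties. Over a large enough field, the product of the corresponding minors is nonzero at some point. This proves the claim.

The signals that do not involve a party are therefore uniform and independent of its keys, for any inputs. The signals that do involve it are functions of its keys and its own inputs or selected packet. This gives (P3) for the first system.

### 2) Heavy senders

We first describe one sender, using the construction of [5] on a library of random pads. Put $L=(a+1)b$ and $\ell=\binom{L-1}b$, and divide a packet into $\ell$ equal symbols. Identify the receivers with distinct elements of $[L]$.

The sender's *state* $\rho$ consists of the following independent uniform symbols:

- a share $S_{i,\mathcal T}$ for each $0\le i\le a$ and each $b$-subset $\mathcal T\subseteq[L]$;
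- a key $P_{\mathcal U}$ for each $(b+1)$-subset $\mathcal U\subseteq[L]$.

Receiver $k$ knows the coordinates of $\rho$ whose index set contains $k$. In packets, the state and the receiver's portion have sizes
$$\frac{(a+1)^2}a+\frac L{b+1}\le2a+4\qquad\text{and}\qquad\frac{a+1}a+1\le3.$$

Fix an $\ell\times\binom Lb$ Vandermonde matrix in which every $\ell$ columns are independent. Let the packet $\Lambda_i$ be the product of this matrix with the vector $(S_{i,\mathcal T})_{\mathcal T}$.

Put $c_k=i$ if receiver $k$ selects input $v_i$ of this sender, and $c_k=0$ for all other $k\in[L]$. The sender broadcasts $v_i+\Lambda_i$ for each of its inputs, together with
$$P_{\mathcal U}+\sum_{k\in\mathcal U}S_{c_k,\mathcal U\setminus\{k\}}\qquad\text{for all }\mathcal U.\tag{14}$$
This is fewer than $2a+1$ packets, while a heavy sender has at least $a+1$ selections.

From the signals (14) with $k\in\mathcal U$, receiver $k$ obtains exactly its missing shares of index $c_k$. It computes $\Lambda_{c_k}$, and hence its selected packet, by linear operations.

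The remaining signals in (14) are padded by keys that it does not know. For each $i\ne c_k$, it misses $\ell$ shares, and all these shares remain jointly uniform given its portion of the state and (14). By the choice of matrix, the packets $\Lambda_i$ with $i\ne c_k$ are also jointly uniform given this information. They therefore hide every input that it did not select. To an observer with no portion of the state, the whole broadcast is uniform.

We now combine the senders. Draw independent uniform states $\rho^{(0)},\dots,\rho^{(b-1)}$. Assign distinct points $\theta_j\in\mathbb F$ to the senders, and give sender $j$ the state
$$\rho(\theta_j)=\sum_{i=0}^{b-1}\theta_j^{\,i}\rho^{(i)}.$$
A receiver stores its portion of every coefficient, at most $3b$ packets. From these it can compute its portion of any sender's state.

Any $b$ evaluations at distinct points are independent and uniform. Since at most $b-1$ senders are heavy, their broadcasts are jointly uniform. Likewise, the state of any one sender is independent of the broadcasts of all other heavy senders.

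For a receiver, extend the points of the heavy senders to $b$ distinct points. Its keys are equivalent to its portions of the $b$ independent states at these points. The one-sender analysis applies to each state separately. This gives (P3) for the second system.

Both systems decode linearly from the signal of the selected sender, which gives (P2). Together they use at most $(2a+1)+(2a+4)$ packets per sender and $(b+1)+3b$ packets per receiver. With the transmission counts above, this gives (P1). ∎

## Appendix B: Proof of Lemma 2

Let each left vertex choose $\Delta=\lceil\log(n/m)\rceil+5$ right vertices independently and uniformly. If the matching property fails, Hall's theorem gives $t\le m$ left vertices whose neighbors all lie in a set of size $t$. This has probability at most
$$\sum_{t=1}^m\binom nt\binom{2m}t\Big(\frac t{2m}\Big)^{\Delta t}\le\sum_{t=1}^m\left[\frac{e^2n}{2m}\Big(\frac t{2m}\Big)^{\Delta-2}\right]^t\le\sum_{t\ge1}\Big(\frac{e^2}{16}\Big)^t<1.$$
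Hence a graph with the required property exists. ∎

## Appendix C: Proof of Lemma 3

First fix $\tau$, and write $\mathbb E_\tau$ for the conditional expectation. Define
$$\pi_x=\tau p_x,\qquad\chi_x=\frac{\mathbf 1\{x\in\mathcal S\}}{\pi_x}-1,\qquad\chi_{\mathcal J}=\prod_{x\in\mathcal J}\chi_x,\qquad z_{\mathcal J}=\Pr(\mathcal J\subseteq\mathcal P).$$
The $\chi_x$ are independent with mean zero. Thus the $\chi_{\mathcal J}$ are orthogonal, and $\mathbb E_\tau\chi_{\mathcal J}^2\le\prod_{x\in\mathcal J}\pi_x^{-1}$.

For a fixed $\mathcal P$, the law of $\mathcal S\cup\mathcal P$ has density $\prod_{x\in\mathcal P}(1+\chi_x)$ with respect to the law of $\mathcal S$. Expanding the product and averaging over $\mathcal P$ gives
$$\mathbb E_\tau[f(\mathcal S)-f(\mathcal S\cup\mathcal P)]=-\sum_{\mathcal J\ne\emptyset}z_{\mathcal J}\,\mathbb E_\tau[f(\mathcal S)\chi_{\mathcal J}].\tag{15}$$

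*Terms with $|\mathcal J|=1$.* Put $\Phi(\tau)=\mathbb E_\tau f(\mathcal S)$ and
$$\iota_x=\mathbb E_\tau[f(\mathcal S\setminus\{x\})-f(\mathcal S\cup\{x\})]\ge0.$$
Conditioning on whether $x\in\mathcal S$ gives $-\mathbb E_\tau[f\chi_x]=(1-\pi_x)\iota_x$. Since $\Phi$ is multilinear in the $\pi_x$, we also have $-\Phi'(\tau)=\sum_xp_x\iota_x$. By (11), these terms contribute at most $-\eta\Phi'(\tau)$ to (15). Their average over $\tau$ is at most
$$2\eta\,[\Phi(1/2)-\Phi(1)]\le2\eta f_{\max}.$$

*Terms with $|\mathcal J|\ge2$.* Let $\Psi=\sum_{|\mathcal J|\ge2}z_{\mathcal J}\chi_{\mathcal J}$. By (11) and $\tau\ge1/2$, we have $z_{\mathcal J}\,\mathbb E_\tau\chi_{\mathcal J}^2\le(2\eta)^{|\mathcal J|}$. Moreover, $\sum_{|\mathcal J|=i}z_{\mathcal J}=\mathbb E\binom{|\mathcal P|}i\le r^i/i!$. Orthogonality and $2r\eta\le1$ then give
$$\mathbb E_\tau\Psi^2\le\sum_{i\ge2}\frac{(2r\eta)^i}{i!}\le(2r\eta)^2.$$
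Since $\mathbb E_\tau\Psi=0$, the Cauchy–Schwarz inequality yields
$$|\mathbb E_\tau[f\Psi]|=|\mathbb E_\tau[(f-f_{\max}/2)\Psi]|\le r\eta f_{\max}.$$
Adding the two contributions proves the lemma. ∎
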